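# Diffusion Approximations for Oja's Iteration from One Linear Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Liu and Zhang showed that Oja's iteration with a small stepsize follows an ordinary differential equation globally, and an Ornstein–Uhlenbeck process near each eigenvector. We give a short proof of both limits. The unnormalized iterate solves a linear fixed-point equation whose noise operator is small. The leading term of the solution gives the differential equation, and the next term gives the diffusion. Doob's inequality and Donsker's theorem replace the generator analysis, and finite fourth moments replace bounded samples. The same expansion gives rigorous versions of the heuristic three-phase analysis and error rate, from any initial point.

## 1 Introduction

Principal component analysis (PCA) seeks the leading unit eigenvector $w^*$ of the covariance matrix $\Sigma$ of a centered random vector $Z\in\mathbb R^d$, given independent copies $Z^{(1)},Z^{(2)},\dots$ Diagonalizing the sample covariance matrix takes memory of order $d^2$. Oja's iteration [16] stores a single vector and updates it by

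$$
w_n=\Pi\big[w_{n-1}+\beta Z^{(n)}(Z^{(n)})^\top w_{n-1}\big],\qquad \Pi x=x/|x|,
$$

where $\beta>0$ is the stepsize.

The main result of Li, Wang, Liu and Zhang [13] is a pair of limit theorems for this chain as $\beta\to0$. On the time scale $1/\beta$, it converges to the solution of an ordinary differential equation (ODE). Near any eigenvector, after magnification by $\beta^{-1/2}$, it converges to an Ornstein–Uhlenbeck process. Their proof expands $\Pi$ in a Taylor series at each step, bounds the remainders, and computes infinitesimal means and variances. It then invokes a convergence theorem for Markov chains [6, §7.4, Corollary 4.2], which rests on the theory of martingale problems.

In this paper we apply $\Pi$ only once, at the end. The remaining recursion is linear, and one second-moment estimate controls it.

**Our Contributions.**

1. We prove both limit theorems at the level of processes, for every eigenvector and for random initial points, under weaker hypotheses than [13]. The complete proof is identity (3.1) together with Appendix A. It needs no expansion of $\Pi$, no generator and no localization.
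2. As a separate application, we prove versions of the three-phase description and the error rate that [13] derives heuristically. At the stepsize proposed there, the rate holds in distribution but can fail in mean. It holds in mean when the stepsize is multiplied by five.

**Related Literature.** Writing Oja's iterate as a normalized product of random matrices is standard; see Jain et al. [12]. The law of large numbers for such products, which is the substance of the ODE limit, is due to Berger [3] and Emme and Hubert [5]. Huang et al. [11] bound these products through the orthogonality of mean and fluctuation, as we do.

The closest work is that of Lunde, Sarkar and Ward [15]. They use the Hoeffding decomposition of the product to obtain a weighted chi-squared approximation for the final error from a uniformly random start. Our first-order term is their Hájek projection. Here we control its remainder uniformly in time, which gives the process limits, and we use it at unstable stationary points as well.

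**More Literature.** Identity (3.1) is a discrete Duhamel formula. Its use to turn a random product into a martingale is familiar from the Aalen–Johansen estimator [1, 9]; see also [2]. Obtaining an Ornstein–Uhlenbeck limit as a continuous image of the driving noise is common in queueing theory [17].

Other diffusion approximations of Oja's iteration use semigroups and Taylor expansions on the constraint manifold [8, 14]. Recent work [18, 19] gives sharp rates for principal subspaces from a random start, and the covariance $S$ of §4 appears in [19].

**Organization.** §2 fixes the setting, and §3 states the two limit theorems. §4 gives the application to global convergence, and §5 concludes. Appendix A proves the results of §3, and Appendix B those of §4.

## 2 Settings

The iteration commutes with orthogonal changes of coordinates, so we work in an eigenbasis of $\Sigma$. Write $Y^{(n)}$ and $v_n$ for the samples and iterates in this basis. Then $w^*$ becomes $e_1$, and

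$$
v_n=\Pi\big[(I+\beta Y^{(n)}(Y^{(n)})^\top)v_{n-1}\big].
$$

**Assumption 2.1.** The vectors $Y,Y^{(1)},Y^{(2)},\dots$ are i.i.d., and:

1. $\mathbb E[YY^\top]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$;
2. $\mathbb E|Y|^4<\infty$;
3. the unit vector $v_0$ is independent of the samples. It may be random and may depend on $\beta$.

The law of $Y$ is fixed, and limits are taken as $\beta\to0^+$. We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. A subscript $\underline k$ deletes the $k$th coordinate of a vector, or the $k$th row and column of a matrix. The symbol $\Rightarrow$ denotes weak convergence, which for processes is in the Skorokhod space on $[0,\infty)$.

## 3 A Linear Theory of Diffusion Approximation for PCA

Put

$$
\gamma=\frac{\beta}{1+\beta\lambda_1},\qquad
R=\frac{I+\beta\Lambda}{1+\beta\lambda_1}=\operatorname{diag}(r_1,\dots,r_d),\qquad
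\Xi_n=Y^{(n)}(Y^{(n)})^\top-\Lambda .
$$

Note that $e^{-\beta\lambda_1}\le r_i\le1$. Define $z_0=v_0$ and $z_n=(R+\gamma\Xi_n)z_{n-1}$. The factor $R+\gamma\Xi_n$ is a positive multiple of the invertible matrix $I+\beta Y^{(n)}(Y^{(n)})^\top$, so $v_n=\Pi z_n$. Unrolling the recursion gives

$$
z=\bar z+Kz,\qquad\text{where}\quad \bar z_n=R^nv_0,\quad (Kf)_n=\gamma\sum_{j=1}^nR^{n-j}\,\Xi_j f_{j-1}. \tag{3.1}
$$

Over $O(1/\beta)$ steps the operator $K$ has norm $O(\beta^{1/2})$, by Lemma A.1. Both theorems follow from this bound.

### 3.1 The Global ODE Limit

**Theorem 3.1.** *Under Assumption 2.1, suppose that $v_0\Rightarrow V^o$ for a constant unit vector $V^o$. Then $v_{\lfloor t/\beta\rfloor}$ converges in probability, uniformly on bounded time intervals, to $V(t)=\Pi(e^{t\Lambda}V^o)$. This is the unique solution of*

$$
\frac{dV}{dt}=\big(\Lambda-(V^\top\Lambda V)I\big)V,\qquad V(0)=V^o. \tag{3.2}
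$$

In particular the process converges weakly, which is the theorem of [13, §3.1].

### 3.2 The Local Diffusion Limit

For $1\le k\le d$, let $\Gamma_k=\mathbb E\big[Y_k^2\,Y_{\underline k}Y_{\underline k}^\top\big]$.

**Theorem 3.2.** *Under Assumption 2.1, fix any $k$ and suppose that $\beta^{-1/2}v_{0,\underline k}\Rightarrow U^o$, where $U^o$ may be random. Then the process $\beta^{-1/2}v_{\lfloor t/\beta\rfloor,\underline k}$ converges weakly to the solution of*

$$
dU=-(\lambda_kI-\Lambda_{\underline k})U\,dt+\Gamma_k^{1/2}\,dB,\qquad U(0)=U^o, \tag{3.3}
$$

*where $B$ is a standard Brownian motion in $\mathbb R^{d-1}$ independent of $U^o$.*

The theorem of [13, §3.2] is the case

$$
\Gamma_k=\lambda_k\Lambda_{\underline k}. \tag{3.4}
$$

A footnote to the proof in [13] imposes this fourth-moment structure. It holds, for example, when the coordinates of $Y$ are centered and independent.

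Condition (3.4) is necessary for the formula printed in [13], because the quadratic variation of $U$ determines $\Gamma_k$. It does not follow from boundedness. If $Y$ is uniform on the $2d$ points $\pm\sqrt{d\lambda_i}\,e_i$, then $\Gamma_k=0$, and the iteration started at $e_k$ never moves.

## 4 The Three Phases of Oja's Iteration

This section is an application of (3.1) and is not used in proving Theorems 3.1 and 3.2. Here we also assume that $|Y|$ is bounded and that $\Gamma=\Gamma_1$ is positive definite. Both hold in the setting of [13] with (3.4). The preceding example shows that some nondegeneracy is needed.

Write $h_i=\lambda_1-\lambda_i$, $g=h_2$ and $\ell=\log(1/\beta)$. Let $G=(G_2,\dots,G_d)$ be a centered Gaussian vector with covariance $S_{ij}=\Gamma_{ij}/(h_i+h_j)$, indexed by $2\le i,j\le d$. Under (3.4),

$$
\mathbb E|G|^2=\operatorname{tr}S=\sum_{i=2}^d\frac{\lambda_1\lambda_i}{2(\lambda_1-\lambda_i)},
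$$

which is the constant found in [13].

### 4.1 Phases I and II: Escape and Crossing

**Proposition 4.1.** *Let $v_0=e_k$ with $k\ge2$. Fix $t\in\mathbb R$ and put $n=\lfloor(\ell/2+t)/(h_k\beta)\rfloor$. Then*

$$
v_{n,1}^2\Rightarrow\frac{G_k^2}{G_k^2+e^{-2t}}.
$$

Thus escape takes about $\ell/(2h_k\beta)$ steps. The crossing then follows a randomly shifted logistic curve over $O(1/\beta)$ steps.

### 4.2 Phase III: Fluctuation around the Principal Component

**Theorem 4.2.** *Let $v_0$ be arbitrary and let $n=n(\beta)$.*

1. *If $g\beta n-\ell\to\infty$, then $\beta^{-1}\sin^2\angle(v_n,e_1)\Rightarrow|G|^2$.*
2. *If $g\beta n\ge5\ell$, then $\beta^{-1}\,\mathbb E\sin^2\angle(v_n,e_1)\to\operatorname{tr}S$.*

### 4.3 The Rate for a Given Sample Size

With $T$ samples, choose $\beta=\alpha\log T/(gT)$ for a constant $\alpha$. Then $g\beta T=\alpha\log T$ and $\ell=\log T-\log\log T+O(1)$. For any initialization, Theorem 4.2 gives, as $T\to\infty$,

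$$
\frac{gT}{\alpha\log T}\,\sin^2\angle(w_T,w^*)\Rightarrow|G|^2\qquad(\alpha\ge1), \tag{4.1}
$$

$$
\mathbb E\sin^2\angle(w_T,w^*)=(\alpha+o(1))\,\operatorname{tr}S\;\frac{\log T}{(\lambda_1-\lambda_2)T}\qquad(\alpha\ge5). \tag{4.2}
$$

The heuristic bound of [13, §4.5] corresponds to (4.2) with $\alpha=1$. As a bound on the mean after $T$ samples, it fails even under (3.4).

**Proposition 4.3.** *Let $d=2$, and let $Y_1=\pm\sqrt2$ and $Y_2=\pm1$ have independent fair signs. Take $v_0=e_2$ and $\beta=(\log T)/T$. There is $c>0$ such that, for all large even $T$,*

$$
\mathbb E\sin^2\angle(v_T,e_1)\ge c\,T^{-3/4}/\log T .
$$

## 5 Concluding Remarks

**Source of the Simplification.** The nonlinearity of (3.2) comes entirely from $\Pi$. Without it, the estimate on $K$ holds on the whole space, so the iterate need not be confined near an eigenvector. The leading noise is then a weighted sum of i.i.d. vectors, and no limit theorem for dependent variables is needed.

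**Scope.** As in [13], the limits are taken with the dimension and the sample distribution fixed. We have not tracked how the $o(1)$ terms depend on them, nor optimized the constant $5$.

## Appendix A. Proofs of the Limit Theorems

Besides the continuous mapping and Slutsky theorems, we use two classical facts [4, 6].

- *Doob's inequality.* A square-integrable martingale in $\mathbb R^d$ satisfies $\big\|\max_{n\le N}|M_n|\big\|\le2\|M_N\|$.
- *Donsker's theorem.* If $\xi_j$ are i.i.d. centered vectors with covariance $\Gamma$, then $\beta^{1/2}\sum_{j\le t/\beta}\xi_j\Rightarrow\Gamma^{1/2}B(t)$ as processes.

### A.1 Analysis of the Recursion

Let $\sigma=\|\Xi_1\|$, which is finite. For a horizon $N$, put $\kappa=\sigma\beta\sqrt N$ and $\|f\|_N=\max_{n\le N}\|f_n\|$.

**Lemma A.1.** *If each $f_n$ is a square-integrable function of $v_0,Y^{(1)},\dots,Y^{(n)}$, then*

$$
\|Kf\|_N\le\kappa\|f\|_N,\qquad
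\Big\|\max_{n\le N}|(Kf)_n|\Big\|\le2e^{\lambda_1\beta N}\kappa\|f\|_N. \tag{A.1}
$$

*If $\kappa\le1/2$, then $\|z\|_N\le2$ and $\|z-\bar z\|_N\le2\kappa$.*

*Proof.* The vectors $\Xi_jf_{j-1}$ are martingale differences, and $\|\Xi_jf_{j-1}\|\le\sigma\|f\|_N$ by independence. Orthogonality and $|R|\le1$ give the first bound.

In the same way, the martingale $M_n=\gamma\sum_{j\le n}R^{-j}\Xi_jf_{j-1}$ satisfies $\|M_N\|\le e^{\lambda_1\beta N}\kappa\|f\|_N$. Since $|(Kf)_n|=|R^nM_n|\le|M_n|$, Doob's inequality gives the second bound.

Each $z_n$ is square integrable by independence. Hence (3.1) gives $\|z\|_N\le1+\kappa\|z\|_N$, and the last two claims follow. ∎

In the next two proofs, fix $\tau>0$ and let $N=\lfloor\tau/\beta\rfloor$, so that $\kappa=O(\beta^{1/2})$. We write $n=\lfloor t/\beta\rfloor$. The symbol $o_P(1)$ denotes a term tending to zero in probability, uniformly in $t\in[0,\tau]$.

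### A.2 Proof of Theorem 3.1

By (3.1) and Lemma A.1,

$$
z_n=R^nv_0+o_P(1). \tag{A.2}
$$

Since $R^n\to e^{-\lambda_1t}e^{t\Lambda}$ uniformly on $[0,\tau]$, we get $z_n=e^{-\lambda_1t}e^{t\Lambda}V^o+o_P(1)$. The main term has length at least $e^{-\lambda_1\tau}$, so applying $\Pi$ gives $v_n=V(t)+o_P(1)$.

Differentiating $V=e^{t\Lambda}V^o/|e^{t\Lambda}V^o|$ gives (3.2). The solution is unique because the vector field is polynomial. ∎

### A.3 Proof of Theorem 3.2

*Step 1: evaluate the noise at the eigenvector.* Let $s\in\{\pm1\}$ be the sign of $v_{0,k}$, with $s=1$ at zero, and put $f_j=R^j(se_k)=s\,r_k^je_k$. The hypothesis gives $v_0-se_k\to0$ in probability, and hence in $L^2$ by boundedness. By Lemma A.1,

$$
\|z-f\|_N\le2\kappa+\|v_0-se_k\|\to0 .
$$

Apply (A.1) to $z-f$. Since $\kappa=O(\beta^{1/2})$, identity (3.1) becomes

$$
z_n=R^nv_0+(Kf)_n+\beta^{1/2}o_P(1).
$$

Now delete the $k$th coordinate and divide by $\beta^{1/2}r_k^n$, recalling that $r_k^n\ge e^{-\lambda_1\tau}$. With

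$$
Q=R_{\underline k}/r_k,\qquad u^\beta=\beta^{-1/2}v_{0,\underline k},\qquad
\Delta_j=\frac{s\,\beta^{1/2}}{1+\beta\lambda_k}\,Y^{(j)}_kY^{(j)}_{\underline k},
$$

the result is

$$
\beta^{-1/2}r_k^{-n}z_{n,\underline k}=Q^nu^\beta+\sum_{j=1}^nQ^{n-j}\Delta_j+o_P(1). \tag{A.3}
$$

*Step 2: apply Donsker's theorem.* Let $W^\beta(t)=\sum_{j\le t/\beta}\Delta_j$. The vectors $Y^{(j)}_kY^{(j)}_{\underline k}$ are i.i.d. and centered, with covariance $\Gamma_k$. Given $v_0$, the law of $W^\beta$ depends only on $s$. For either sign it converges to the law of $W=\Gamma_k^{1/2}B$. Therefore $(u^\beta,W^\beta)\Rightarrow(U^o,W)$, with $W$ independent of $U^o$.

For a matrix $A$, a vector $u$ and a path $w$, the equation $x(t)=u-\int_0^tAx(q)\,dq+w(t)$ has the unique solution

$$
\Phi(A,u,w)(t)=e^{-tA}u+w(t)-\int_0^tAe^{-(t-q)A}w(q)\,dq .
$$

This formula is jointly continuous in $(A,u,w)$ under locally uniform convergence of paths. It is thus Skorokhod continuous wherever $w$ is continuous.

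The diagonal matrix $H_\beta=-\beta^{-1}\log Q$ tends to $H=\lambda_kI-\Lambda_{\underline k}$. By the continuous mapping theorem,

$$
U^\beta:=\Phi(H_\beta,u^\beta,W^\beta)\Rightarrow\Phi(H,U^o,W),
$$

and the limit is the solution of (3.3).

*Step 3: normalize.* A jump $\Delta$ of $w$ at time $t_0\le t$ contributes $e^{-(t-t_0)A}\Delta$ to $\Phi(A,u,w)(t)$. The main term of (A.3) is therefore exactly $e^{(t-n\beta)H_\beta}U^\beta(t)$, and this matrix factor is $I+O(\beta)$.

By (A.2), $z_n=f_n+o_P(1)$, so $|z_n|/r_k^n=1+o_P(1)$. Since $\sup_{t\le\tau}|U^\beta(t)|$ is bounded in probability, dividing (A.3) by $|z_n|/r_k^n$ gives

$$
\beta^{-1/2}v_{n,\underline k}=U^\beta(t)+o_P(1).
$$

As $\tau$ was arbitrary, Slutsky's theorem completes the proof. ∎

## Appendix B. Proofs for the Three Phases

The assumptions of §4 are in force, and $\beta$ is small. Positive constants $c,C$ depend only on the law of $Y$ and on the implied constants in the hypotheses.

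We use two standard bounds for a sum $X$ of $m$ independent centered real variables, each at most $b$ in absolute value.

- *Hoeffding* [10]: $\mathbb P(|X|>x)\le2\exp(-x^2/(2mb^2))$.
- *Berry–Esseen* [7, §XVI.5]: the distribution functions of $X$ and $N(0,\|X\|^2)$ differ by at most an absolute constant times $b/\|X\|$.

### B.1 One Block of Iterations

Let $m=m(\beta)$ satisfy $\beta m\to\infty$ and $\beta m=O(\ell)$. Since $r_i=1-\gamma h_i$, we have $r_i^m=(1+o(1))e^{-h_i\beta m}$. Put $Q=R_{\underline1}$, $\rho=r_2=|Q|$ and $\xi_j=Y_1^{(j)}Y^{(j)}_{\underline1}$, and define

$$
\theta=\gamma\sum_{j=1}^m(\Xi_j)_{11},\qquad
F^\beta=\frac{\gamma}{\sqrt\beta}\sum_{j=1}^mQ^{j-1}\xi_j,\qquad
G^\beta=\frac{\gamma}{\sqrt\beta}\sum_{j=1}^mQ^{m-j}\xi_j .
$$

The vectors $F^\beta$ and $G^\beta$ have the same law, with covariance entries

$$
\frac{\gamma^2}{\beta}\,\Gamma_{ij}\,\frac{1-(r_ir_j)^m}{1-r_ir_j}\longrightarrow S_{ij}.
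$$

The matrix $S$ is positive definite, since $S=\int_0^\infty e^{-tH}\Gamma e^{-tH}dt$ with $H=\operatorname{diag}(h_2,\dots,h_d)$. So for $1/2\le|y|\le1$, the variance $\nu^2$ of $y^\top F^\beta$ lies in $[c,C]$. Its summands are $O(\beta^{1/2})$, and Berry–Esseen gives, for every interval $J$,

$$
\big|\mathbb P(y^\top F^\beta\in J)-\mathbb P(N(0,\nu^2)\in J)\big|\le C\beta^{1/2}. \tag{B.1}
$$

By the Cramér–Wold device, $F^\beta\Rightarrow G$ and $G^\beta\Rightarrow G$. Also $\mathbb E|G^\beta|^2\to\operatorname{tr}S$.

**Lemma B.1.** *Uniformly over deterministic unit vectors $v_0=(a,y)\in\mathbb R\times\mathbb R^{d-1}$,*

$$
z_m=\Big(a(1+\theta)+\sqrt\beta\,y^\top F^\beta,\ \ Q^my+\sqrt\beta\,aG^\beta\Big)+\eta,\qquad\|\eta\|=o(\beta^{1/2}). \tag{B.2}
$$

*If $\rho^m=O(\beta^{1/2})$, then $\|\eta\|=O(\beta\ell)$.*

*Proof.* Take $N=m$ in Lemma A.1, so that $\kappa^2=O(\beta\ell)$. Write $z=\bar z+K\bar z+K(z-\bar z)$. The last term has norm at most $2\kappa^2$.

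Since $\bar z_j=(a,Q^jy)$, the first two terms give the pair displayed in (B.2), plus one more sum in the second component:

$$
\gamma\sum_{j=1}^mQ^{m-j}(\Xi_j)_{\underline1}\,Q^{j-1}y .
$$

By orthogonality, its norm is at most $\kappa\rho^{m-1}\le C\beta^{1/2}\sqrt{\beta m}\,e^{-g\beta m}$. Both claims follow. ∎

Call a unit vector $(a,y)$ *warm* if $|a|\ge|y|$, and *cold* otherwise.

**Lemma B.2.** *Suppose also that $\rho^m=o(\beta^{1/2})$. The following hold uniformly over deterministic $v_0$.*

1. *$\mathbb P(v_m\text{ is cold})\le C(\beta^{-1/2}\rho^m+\beta^{3/10})$.*
2. *If $v_0$ is warm, then $\mathbb P(v_m\text{ is cold})=o(\beta)$ and $\big\|\,\beta^{-1/2}|v_{m,\underline1}|-|G^\beta|\,\big\|\to0$.*

*Proof.* Let $\Omega$ be the event that $|\theta|$, $\sqrt\beta|F^\beta|$ and $\sqrt\beta|G^\beta|$ are all at most $\beta^{2/5}$. Each coordinate involved is a sum of $m$ independent centered terms of size $O(\beta)$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le C\exp(-c\beta^{-1/5}/\ell)=o(\beta)$.

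(1) Work on $\Omega\cap\{|\eta|\le\beta^{4/5}\}$. By Chebyshev's inequality, its complement has probability $O(\beta^{2/5}\ell^2)=O(\beta^{3/10})$.

If $|a|\ge4\beta^{2/5}$, then (B.2) gives $|z_{m,1}|\ge2\beta^{2/5}\ge|z_{m,\underline1}|$, so $v_m$ is warm. Otherwise $|y|\ge1/2$, and

$$
|z_{m,\underline1}|\le\rho^m+5\beta^{4/5},\qquad
\big|z_{m,1}-a-\sqrt\beta\,y^\top F^\beta\big|\le5\beta^{4/5}.
$$

A cold $v_m$ then forces $y^\top F^\beta$ into a deterministic interval of length $2\beta^{-1/2}\rho^m+20\beta^{3/10}$. Now apply (B.1).

(2) The event $\Omega'=\Omega\cap\{|\eta|\le\beta^{1/4}\}$ has probability $1-o(\beta)$. On it, $|z_m-ae_1|\le C\beta^{1/4}$. Since $a^2\ge1/2$, the vector $v_m$ is then warm, and

$$
\beta^{-1/2}|v_{m,\underline1}|=\big(1+O(\beta^{1/4})\big)\left|G^\beta+\frac{Q^my+\eta_{\underline1}}{a\sqrt\beta}\right| .
$$

The fraction tends to zero in $L^2$, and $\|G^\beta\|$ is bounded.

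Both $\beta^{-1/2}|v_{m,\underline1}|$ and $|G^\beta|$ are always at most $C\beta^{-1/2}$, the latter by summing a geometric series. Hence the complement of $\Omega'$ contributes $o(1)$ to their squared $L^2$ distance. ∎

### B.2 Proof of Proposition 4.1

Use (B.2) with $m=n$ and $v_0=e_k$. Since $\beta^{-1/2}r_k^n\to e^{-t}$, we get $\beta^{-1/2}z_n\Rightarrow G_ke_1+e^{-t}e_k$. The limit is nonzero, so applying $\Pi$ gives the claim. ∎

### B.3 Proof of Theorem 4.2

Recall that $\sin^2\angle(v_n,e_1)=|v_{n,\underline1}|^2$. Lemma B.2 is uniform in the starting point. By the Markov property, it therefore applies conditionally to any block of $m$ steps.

(1) Take $m=\lfloor\min\{n/2,\ \ell/(g\beta)\}\rfloor$, so that $\rho^m=o(\beta^{1/2})$. Apply the first part of the lemma to the block ending at time $n-m$. It shows that $v_{n-m}$ is warm with probability $1-o(1)$. The second part, applied to the last block, gives the limit.

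(2) Take $m=\lfloor\ell/(g\beta)\rfloor$, so that $5m\le n$ and $\rho^m=O(\beta)$. For $0\le i\le4$, let $p_i$ be the probability that $v_{n-5m+im}$ is cold. The two parts of the lemma give

$$
p_{i+1}\le C\beta^{3/10}p_i+o(\beta),\qquad\text{so}\qquad p_4\le C\beta^{6/5}+o(\beta)=o(\beta).
$$

Given a warm $v_{n-m}$, the conditional mean of $\beta^{-1}|v_{n,\underline1}|^2$ is $\operatorname{tr}S+o(1)$, uniformly. The cold case contributes at most $p_4/\beta=o(1)$. ∎

### B.4 Proof of Proposition 4.3

Here $g=1$. Use two blocks of length $m=T/2$, for which $\rho^m=(1+o(1))T^{-1/2}$ and $\|\eta\|=O(T^{-1}\log^2T)$.

In the first block, $z_m=(\sqrt\beta F^\beta,\rho^m)+\eta$. By (B.1), $\mathbb P(|F^\beta|\le T^{-1/4})\ge cT^{-1/4}$. By Chebyshev's inequality, $\mathbb P(|\eta|>T^{-3/4})=o(T^{-1/4})$. So with probability at least $cT^{-1/4}$,

$$
|v_{m,1}|\le\delta:=2T^{-1/4}\sqrt{\log T}.
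$$

Start the second block at any $(a,y)$ with $|a|\le\delta$. Note that $\sqrt\beta=o(\delta)$ and $\sqrt\beta\,\delta=o(T^{-1/2})$. By (B.2), with probability tending to one uniformly, the final unnormalized vector has first coordinate at most $2\delta$ and second coordinate at least $T^{-1/2}/2$ in absolute value. On this event,

$$
\sin^2\angle(v_T,e_1)\ge cT^{-1/2}/\log T .
$$

Multiplying by the probability $cT^{-1/4}$ from the first block proves the claim. ∎
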